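# Divergence Between Value-Iteration and Policy-Iteration: A Sharp Threshold for Actor-Critic Training Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give control problems on which value-iteration, policy-iteration and every fixed alternation of actor and critic updates converge, but a periodic schedule with uneven training phases diverges. One is the vector form of Fairbank and Alonso's test problem, with a critic that represents the optimal value function exactly. The divergence holds for DHP and for VGL(λ) with every λ, including the weighted VGL(1) algorithm that converges under a greedy policy. It occurs however small the learning rates are, and however weak the coupling θ between actor and critic is. We also prove a matching convergence result for arbitrary schedules. As θ → 0, the smallest state dimension that permits divergence is exp(Θ(1/θ)), and the smallest condition number of the features is exp(exp(Θ(1/θ))).

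**Index Terms.** Adaptive Dynamic Programming, Reinforcement Learning, Actor-Critic, Generalised Policy Iteration, Divergence

## I. Introduction

Many methods of Adaptive Dynamic Programming (ADP) [1] and Reinforcement Learning (RL) [2] train two function approximators together. A critic estimates the value function, and an actor learns to choose the actions that the critic rates highest. Value-iteration finishes training the actor before each critic update, and policy-iteration does the reverse. Most implementations lie between the two.

Fairbank and Alonso [3], building on [4], made a range of critic learning algorithms diverge under value-iteration. Their critics misjudge the curvature of the final reward by a factor of one hundred. One algorithm, VGLΩ(1), resisted their construction, because under a greedy policy it performs gradient ascent on the total reward [5]. For the others they pointed to policy-iteration as the route to provable convergence.

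This paper asks how benign a problem can be and still admit divergence, once the schedules between these two extremes are allowed. We show that the critic can contain the optimal value function, that VGLΩ(1) can fail too, and that both extremes can converge on the same example. We then determine how large and how ill-conditioned such an example must be.

Convergence proofs for actor-critic methods usually prescribe the relation between the two learning rates [6], [7]. For linear-quadratic control, [8] gives both convergent and divergent choices of fixed step sizes. Williams and Baird [9] made tabular incremental policy-iteration fail by choosing which states to update, and [10] gives examples where only one of linear Q-learning and approximate value-iteration converges. Switching between stable linear systems is also a familiar cause of instability [11]. In our examples every update uses the whole trajectory, all admissible constant rates converge, and the coupling is arbitrarily weak. Only the lengths of the training phases vary.

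The classical tool for arbitrary schedules is a maximum-norm contraction argument [12]. When the learners have $J$ distinct time scales, this requires a coupling of order $1/\sqrt J$. We show that the correct order is $1/\log J$. The logarithm comes from the triangular truncation of a Hilbert-type matrix [13], which Oswald [14] used to construct slowly converging examples for successive over-relaxation. Here it sustains a travelling wave among the weights. We know of no earlier form of this threshold.

Section II defines the algorithms, and Section III reduces two test problems to a common dynamic system. Section IV constructs the divergence examples. Section V treats TD(λ) and its relatives, and Section VI concludes. The convergence proofs are in the Appendix.

### A. Problem Definition and Notation

An agent in state $x_t\in\mathbb R^n$ takes action $a_t\in\mathbb R^n$, receives reward $r(x_t,a_t)$ and moves to $f(x_t,a_t)$. Rewards are undiscounted, and all functions may depend on $t$. The critic is $\widetilde V(x,t)$, with weight vector $p$ and gradient $\widetilde G=\partial\widetilde V/\partial x$. The actor is $\pi$, with weight vector $z$. We put $\widetilde Q=r+\widetilde V\circ f$. A subscript $t$ denotes evaluation at step $t$ of the actor's trajectory. Vector norms are Euclidean, and matrix norms are operator norms.

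### B. Training Schedules

A *schedule* is a sequence of learning rates $\alpha_i\ge0$ for the critic and $\beta_i\ge0$ for the actor, with $\sum\alpha_i=\sum\beta_i=\infty$. A learner rests when its rate is zero.

A schedule is *regular* if it uses fixed positive rates $\alpha,\beta$ and either updates both learners at every iteration, or repeatedly makes $m_c$ critic updates followed by $m_a$ actor updates. We allow $m_c$ or $m_a$ to be infinite, meaning that the phase is run to its limit. Thus $m_a=\infty$ is value-iteration and $m_c=\infty$ is policy-iteration.

## II. Learning Algorithms and Definitions

### A. VGL(λ) and DHP

Value-Gradient Learning [5], with $\lambda\in[0,1]$, uses the update

$$\Delta p=\alpha\sum_t\Big(\frac{\partial\widetilde G}{\partial p}\Big)_t\Omega_t\,(G'_t-\widetilde G_t),$$

$$G'_t=\Big(\frac{Dr}{Dx}\Big)_t+\Big(\frac{Df}{Dx}\Big)_t\big(\lambda G'_{t+1}+(1-\lambda)\widetilde G_{t+1}\big).$$

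Here $\frac{D}{Dx}=\frac{\partial}{\partial x}+\frac{\partial\pi}{\partial x}\frac{\partial}{\partial a}$, and both gradients vanish at a terminal state. Dual Heuristic Programming (DHP) is the case $\lambda=0$.

We allow any fixed positive scalars $\Omega_t$. For the critics below, this includes the choice $\Omega_t=1/(2(c_t+k))$ that defines VGLΩ(λ) in [3].

### B. TD(λ), Sarsa(λ), HDP and GDHP

TD(λ) [2] uses

$$\Delta p=\alpha\sum_t\Big(\frac{\partial\widetilde V}{\partial p}\Big)_t(R^\lambda_t-\widetilde V_t),\qquad R^\lambda_t=r_t+\lambda R^\lambda_{t+1}+(1-\lambda)\widetilde V_{t+1}.$$

HDP is TD(0), and GDHP is a positive combination of HDP and DHP. When the critic has no weights at $t=0$, Sarsa(λ) applied to $\widetilde Q$ makes the same update as TD(λ) [3, Sec. V-A].

### C. The Actor's Update

The actor is trained by the standard ADP rule [1],

$$\Delta z=\beta\sum_t\Big(\frac{\partial\pi}{\partial z}\Big)_t\Big(\frac{\partial\widetilde Q}{\partial a}\Big)_t .$$

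## III. Problem Definitions for Divergence

### A. Problem 1: An Exact Critic

We take the problem of [3] with vector states. The start state is $x_0=0$. For $t=0,1$ we have $x_{t+1}=x_t+a_t$ and $r_t=-k|a_t|^2$, where $k>0$. The episode ends with the reward $r_2=-|x_2|^2$. The critic is

$$\widetilde V(x,t)=-c_t|x|^2+w_t\cdot x+b_t\quad(t=1,2),\qquad c_1=\frac{k}{k+1},\quad c_2=1,$$

and is zero at other times. With $w_t=0$ and $b_t=0$, this is exactly the optimal value function at $t=1,2$. VGL does not update the biases $b_t$.

As in [3], the actor stores the two actions directly, so $\partial\pi/\partial x=0$. We also borrow that paper's linear reparametrisation, and write

$$w_t=F_tp_t,\qquad (a_0,a_1)=Hz,$$

with invertible feature matrices $F_1,F_2,H$. The optimal actions are $a_0=a_1=0$.

### B. Unrolling the Trajectory

Since $x_1=a_0$ and $x_2=a_0+a_1$, the definitions of Section II give

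$$G'_1-\widetilde G_1=-\frac{2a_0}{k+1}-2a_1+(1-\lambda)w_2-w_1,\qquad G'_2-\widetilde G_2=-w_2,$$

$$\Big(\frac{\partial\widetilde Q}{\partial a}\Big)_0=w_1-2(k+c_1)a_0,\qquad \Big(\frac{\partial\widetilde Q}{\partial a}\Big)_1=w_2-2a_0-2(k+1)a_1 .$$

Solving the critic's equations and then the actor's gives $a_1=-a_0/(k+1)$. Doing so a second time gives $w=0$ and $a_0=a_1=0$. Exact policy-iteration therefore finishes in two rounds.

Now put

$$\theta=\frac1{\sqrt{2k+1}},\qquad h=\frac{k+2}{k+1}=2-c_1,\qquad v=-\frac{\theta w_1}{\sqrt2\,h},\qquad y=(v,w_2,a_0,a_1).$$

Using $h/\theta^2=2k+2+c_1$, the two weight updates become the single system

$$y_{i+1}=y_i+S_i(Ty_i-y_i),\qquad S_i=\operatorname{diag}(\alpha_iW,\ \beta_iP),\tag{1}$$

where $W=\operatorname{diag}(\Omega_1F_1F_1^\top,\Omega_2F_2F_2^\top)$, $P=(h/\theta^2)HH^\top$, and

$$T=\theta\begin{pmatrix}0&-\frac{1-\lambda}{\sqrt2h}&\frac{\sqrt2}{k+2}&\frac{\sqrt2}{h}\\0&0&0&0\\-\sqrt2&0&\theta&0\\0&\frac\theta h&-\frac{2\theta}h&\frac{c_1\theta}h\end{pmatrix}\otimes I_n .$$

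We call $Ty$ the *target* of $y$. Summing the squares of the entries of the $4\times4$ matrix shows that $\|T\|\le4\theta$.

Write $a=(a_0+a_1)/\sqrt2$. Apart from terms in $w_2$ and $a_0-a_1$,

$$\text{the target of }v\text{ is }\theta a,\qquad\text{the target of }a\text{ is }-\theta v.\tag{2}$$

### C. Problem 2: A Single Action

In Problem 1 the actor's $\partial\pi/\partial x$ differs from that of the greedy policy. We therefore add a problem in which this derivative never enters the update. Value-iteration with VGLΩ(1) is then exactly the gradient ascent algorithm of [5].

Let $x_1=a$, with rewards $-k|a|^2$ and then $-|x_1|^2$. The critic at $t=1$ is $-c_1|x|^2+w\cdot x+b$, where $0<c_1<1$, and we write $w=Fp$ and $a=Hz$. For every λ,

$$G'_1-\widetilde G_1=-2(1-c_1)a-w,\qquad \frac{\partial\widetilde Q}{\partial a}=w-2(k+c_1)a .$$

Put

$$\theta^2=\frac{1-c_1}{k+c_1},\qquad v=-\frac{\theta w}{2(1-c_1)},\qquad y=(v,a).$$

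Then eq. 1 holds with $W=\Omega_1FF^\top$ and $P=2(k+c_1)HH^\top$. The targets are exactly those of eq. 2, so $\|T\|=\theta$. In this problem, small θ corresponds to a small error in the critic's curvature.

### D. Admissible Rates and Conditioning

In both problems we consider only schedules with $\alpha_i\|W\|\le1$ and $\beta_i\|P\|\le1$, so no update overshoots its target.

Let κ be the larger of the condition numbers of $W$ and $P$. Count the intervals $[2^j,2^{j+1})$ that contain an eigenvalue of $W$, do the same for $P$, and let $J$ be the total. This is the number of time scales in the system, and

$$J\le\min\{4n,\ 2\log_2\kappa+4\}.\tag{3}$$

All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## IV. Divergence Examples for VGL and DHP Algorithms

### A. Training Phases as Moves

Assume $\|T\|\le1$. Choose orthonormal coordinates for each learner, and put at most $n$ of them in an ordered list. The critic's listed coordinates are components of $v$, and the actor's are components of $a$. All other coordinates are *spare*. By eq. 2, the target of a listed coordinate does not depend on the same learner's listed coordinates.

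A *move* selects one learner and a number $j$, and replaces that learner's first $j$ listed coordinates by their targets. It is a linear map of norm at most 2.

Ordinary training can imitate any move. Choose the features so that the $j$th listed coordinate is an eigenvector of $W$ or $P$ with eigenvalue $\Lambda^{-j}$, where Λ is large. Give the spare coordinates the eigenvalue $\Lambda^{-n-1}$. Then $\kappa\le\Lambda^n$. Train the selected learner alone, with any rates in $(0,1]$, until these rates first sum to at least $\Lambda^{j+1/2}$.

Let $y_0$ be the state at the start of this phase, and let $\bar y$ be the largest norm reached during it. The coordinates outside the first $j$ move a total distance of at most $4\bar y\Lambda^{-1/2}$. Hence the targets of the first $j$ coordinates drift by at most this amount.

Each of those $j$ coordinates is always a convex combination of its initial value and its past targets. By the end of the phase, the initial value has weight at most $e^{-\sqrt\Lambda}$. It follows that

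$$\bar y\le2|y_0|+4(\sqrt n+1)\,\bar y\,\Lambda^{-1/2},$$

so $\bar y\le4|y_0|$ when $\Lambda\ge256n$. Consequently, as linear maps,

$$\|\text{phase}-\text{move}\|=O\big(\sqrt{n/\Lambda}\big).\tag{4}$$

### B. A Two-Dimensional Example

Take Problem 2 with $n=2$, and list both coordinates of each learner. Let the first directions be $e=(1,0)^\top$ for the critic and $d=(1/2,\sqrt3/2)^\top$ for the actor. Write $C,A$ for the full moves of critic and actor, and $C',A'$ for their one-coordinate moves. Put $R_e=I-2ee^\top$ and $R_d=I-2dd^\top$.

Suppose first that $\theta=1$. Each sequence below, read from left to right, sends $(v,a)=(x,x)$ to $(Lx,Lx)$.

| Sequence | $L$ |
|---|---|
| $A'C'AC$ | $-(I-ed^\top)$ |
| $AC'AC$ | $-R_e$ |
| $A'C$ | $R_d$ |

Applying rows 1, 2, 3 and 2 in that order gives

$$-R_eR_dR_e(I-ed^\top)=\frac14\begin{pmatrix}-1&-\sqrt3\\-\sqrt3&5\end{pmatrix},$$

which has the eigenvalue $(1+\sqrt3)/2>1$. By continuity and eq. 4, a periodic schedule of fourteen phases diverges for θ slightly below 1 and Λ large. Appendix A shows that every regular schedule converges on this same example.

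In the rest of this section we obtain divergence for arbitrarily weak coupling. Fix $0<\theta\le1/100$, and put $\eta=\theta/4$.

### C. A Travelling Wave

For a matrix $Y$, let *the system $Y$* consist of critic coordinates $v$ with target $Yu$, and actor coordinates $u$ with target $-Y^\top v$. Section IV-E shows how to place such a system inside either problem when $\|Y\|\le\theta$.

Put $\ell=\lceil \exp(1+12/\eta)\rceil$ and $R=2\ell^2$. Let $q_m=1/(2m-1)$ for $1\le m\le R$, and $q_m=0$ for $m>R$. Define the nonnegative $R\times R$ matrix

$$B_{ll'}=\sum_{j\ge1}q_{j+l-1}\,(q_{l'}-q_{j+l'}).$$

For $j\ge\ell$ we have $\sum_{l'\le\ell}(q_{l'}-q_{j+l'})\ge\frac12(\ln\ell-1)$. For $l\le\ell$ we have

$$\sum_{j\ge\ell}q_{j+l-1}\ge\sum_{m=2\ell}^R\frac1{2m}\ge\frac12\ln\ell .$$

So every row of the leading $\ell\times\ell$ block of $B$ sums to at least $\frac14(\ln\ell-1)^2\ge36/\eta^2$. By the Perron–Frobenius theorem, there are a nonzero vector $\varphi\ge0$ and a number $0<s\le\eta/6$ with $s^2B\varphi=\varphi$.

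Put $\psi_j=s\sum_lq_{j+l-1}\varphi_l$, and scale φ so that $\psi_1=1$. Then $0\le\psi_j\le1$, and $\psi_j=0$ for $j>R$. The eigenvector equation becomes

$$s\sum_{j\ge1}q_{j+l-1}(1-\psi_{j+1})=\varphi_l\qquad(1\le l\le R).\tag{5}$$

Let $M=\lceil(50R/\eta^6)^2\rceil$ and $N=6R+M$, so that $N=e^{O(1/\theta)}$. Define the $N\times N$ Toeplitz matrix

$$(Y_0)_{ji}=\begin{cases}\dfrac{s}{2(j-i)+1}&\text{if }-R\le j-i<R,\\[4pt]0&\text{otherwise.}\end{cases}$$

Its symbol has modulus $2s\,|\sum_{m\le R}q_m\sin((2m-1)x)|$. The partial sums of $\sum_m\sin(mx)/m$ are classically bounded by 2 in absolute value, so their odd-indexed parts are bounded by 3. Hence $\|Y_0\|\le6s\le\eta$.

List the actor's coordinates as $u_1,\dots,u_N$, and the critic's in the opposite order, $v_N,\dots,v_1$. Call a state a *wave at τ* if

$$v_j=1\ \ (j\le\tau),\qquad v_{\tau-1+j}=\psi_j\ \ (j\ge1),$$

$$u_{\tau+1-l}=\varphi_l\ \ (1\le l\le R),\qquad u_i=0\ \ (i>\tau).$$

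No condition is placed on $u_i$ for $i\le\tau-R$.

Suppose the system $Y_0$ holds a wave at τ, with $2R\le\tau<N-R$. Make the actor move on $\{i\le\tau+1\}$. For $i=\tau+2-l$ with $1\le l\le R$, the new value is

$$u_i=s\sum_{m=1}^Rq_m(v_{i-m}-v_{i+m-1}).$$

Every $v_{i-m}$ equals 1. Also $v_{i+m-1}$ equals 1 when $m<l$, and equals $\psi_{j+1}$ when $m=j+l-1$. So $u_i=\varphi_l$, by eq. 5.

Next make the critic move on $\{j\ge\tau+1\}$. Its targets involve no $u_i$ with $i<\tau+2-R$, and it gives

$$v_{\tau+j}=s\sum_lq_{j+l-1}\varphi_l=\psi_j .$$

The state is now a wave at $\tau+1$. Thus the wave advances without weakening, and leaves a growing trail of ones in the critic.

### D. Restarting the Wave

To obtain divergence in a fixed dimension, we use the trail to launch a larger wave. This takes three more coordinates.

Let $(v^\circ,u^\circ)$ be the wave at $2R$ whose unspecified entries are zero. Then $|v^\circ|\le\sqrt{3R}$. The calculation above exhibits φ as part of $-Y_0^\top v^\circ$, so $|u^\circ|\le\eta\sqrt{3R}$. The vector $\nu=v^\circ-Y_0u^\circ$ is supported on $j<2R$, and $|\nu|\le2\sqrt R$.

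With $e_j$ the standard basis vectors, put $\chi=e_1+M^{-1/2}\sum_{j=5R+1}^{5R+M}e_j$. Append two coordinates to the end of the actor's list, and define

$$Y_1=\Big[\,Y_0,\ \ \frac{\eta\,\nu}{2\sqrt R},\ \ \eta\chi\,\Big],\qquad \bar u=\Big(u^\circ,\ \frac{2\sqrt R}\eta,\ 0\Big).$$

Then $\|Y_1\|\le2\eta$ and $Y_1\bar u=v^\circ$.

Starting from $(v^\circ,\bar u)$, the wave advances in the system $Y_1$ just as before. Its moves leave both new coordinates alone. The first of these affects only the targets of $v_j$ with $j<2R$, which are not updated, and the second is zero. Let $v^\dagger$ be the critic's state when the wave reaches $5R+M$.

Next put

$$\xi=(I+Y_1^\top Y_1)\bar u=\bar u+Y_1^\top v^\circ,\qquad \varepsilon=\frac{\eta^2}{3\sqrt R}.$$

We have $|\bar u|\le|\xi|\le3\sqrt R/\eta$, so $|\varepsilon\xi|\le\eta$. Append a *memory coordinate* ζ to the end of the critic's list, and let $Y$ be $Y_1$ with the extra row $-\varepsilon\xi^\top$. Then $\|Y\|\le\sqrt5\,\eta<\theta$.

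While ζ is held fixed, the other coordinates have the unique equilibrium $\varepsilon\zeta(v^\circ,\bar u)$. A *round* consists of four stages.

1. Alternate the critic move on all coordinates except ζ with the full actor move, and pass to the limit. Since $\|Y_1\|<1$, this reaches $\varepsilon\zeta(v^\circ,\bar u)$.
2. Make the full critic move. Only the memory changes. It becomes $\zeta'=-\delta\zeta$, where $\delta=\varepsilon^2\,\xi\cdot\bar u\ge0$.
3. Make the moves that advance the wave from $2R$ to $5R+M$, and then the full actor move.
4. Make the full critic move.

During stage 3, the deviation from the new equilibrium follows the system $Y_1$. This deviation starts at $\varepsilon(\zeta-\zeta')(v^\circ,\bar u)$. So the actor ends stage 3 at

$$\varepsilon\zeta'\bar u-\varepsilon(\zeta-\zeta')Y_1^\top v^\dagger .$$

Stage 4 therefore sets the memory to $\mu\zeta$, where

$$\mu=\delta^2+(1+\delta)\,\varepsilon^2\,(Y_1\xi)\cdot v^\dagger .$$

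Among the first $N$ entries of ξ, those beyond index $4R$ vanish. The last entry of ξ is $\eta\chi\cdot v^\circ=\eta$. Hence $Y_1\xi$ agrees with $\eta^2\chi$ beyond index $5R$, and these indices contribute $\eta^2\sqrt M$ to the inner product. The first $5R$ indices contribute at most $|Y_1\xi|\sqrt{5R}<14R$ in absolute value. By the choice of $M$,

$$\mu\ge\frac{\eta^4}{9R}\big(\eta^2\sqrt M-14R\big)\ge4.\tag{6}$$

### E. Choosing the Features and the Schedule

Put $Z=Y/\theta$ and $n=2N+3$. The standard dilation

$$U=\begin{pmatrix}Z&(I-ZZ^\top)^{1/2}\\(I-Z^\top Z)^{1/2}&-Z^\top\end{pmatrix}$$

is an orthogonal $n\times n$ matrix. In either problem, use the coordinates $u=U^\top a$. List the first $N+1$ components of $v$ and the first $N+2$ components of $u$, in the orders given above. By eq. 2 they form the system $Y$, except that their targets have extra terms linear in the spare part $y^{\rm sp}$ of the state.

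Let Γ be the map that one round induces on the whole state. Stage 1 has norm at most 2, and the other stages contain fewer than $2N$ moves. So $\|\Gamma\|\le K:=4^N$. The output of Γ depends only on $(\zeta,y^{\rm sp})$. It leaves $y^{\rm sp}$ unchanged, and it sends ζ to $\mu\zeta$ plus a term of size at most $K|y^{\rm sp}|$.

Now stop stage 1 after $2N$ alternations. This changes Γ by at most $6K\theta^{4N-1}\le1/(4K^2)$, and leaves at most $6N$ moves. Replace each move by a training phase. By eq. 4, the further change is $O(N3^{6N}\sqrt{n/\Lambda})$, which is at most $1/(4K^2)$ for some $\Lambda=e^{O(N)}$. Every actual round is then a linear map within $1/(2K^2)$ of Γ, and $\kappa\le\Lambda^n=e^{O(N^2)}$.

Consider the cone

$$\mathcal C=\big\{y:\ |y^{\rm sp}|\le|\zeta|/K,\ \ |y|\le2K|\zeta|\big\},$$

which has nonempty interior. For $y\in\mathcal C$, an actual round differs from $\Gamma y$ by at most $|\zeta|/K$. With eq. 6, this gives

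$$|\zeta_{\rm new}|\ge(4-1-1)|\zeta|=2|\zeta|,\qquad |y^{\rm sp}_{\rm new}|\le2|\zeta|/K,\qquad |y_{\rm new}|\le3K|\zeta| .$$

So the state stays in $\mathcal C$, and its memory coordinate at least doubles in size in every round.

The starting points with bounded orbits therefore form a proper linear subspace. If the actions stayed bounded, so would the critic, because each of its coordinates is a convex combination of its initial value and its past targets. We have proved the following.

**Result 1.** *Take either problem with $0<\theta\le1/100$, and any positive weights $\Omega_t$. There are a dimension $n\le e^{O(1/\theta)}$ and invertible features with $\kappa\le\exp(e^{O(1/\theta)})$ that have the following property. Any two sequences of critic and actor learning rates in $(0,1]$, each with infinite sum, can be interleaved so that VGL(λ) diverges for every $\lambda\in[0,1]$. For all initial weights outside a proper subspace, the weights are unbounded and the total reward is unbounded below. The interleaving does not depend on the initial weights, and it is periodic when the rates are constant.*

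### F. How Large an Example Must Be

The Appendix proves two complementary statements. Both hold for either problem, for every λ, and for all invertible features and initial weights.

**Result 2.** *If $\theta\le1/100$, every regular schedule converges to the optimum $y=0$. For Problem 2, $\theta<1$ suffices.*

**Result 3.** *If $\log_2(16J)<1/(128\theta)$, every schedule converges to $y=0$.*

By Result 2, value-iteration and policy-iteration both succeed on the examples of Result 1. By Result 3 and eq. 3, failure needs both $n$ and $\log\kappa$ to be exponentially large in $1/\theta$. Hence, as $\theta\to0$, the least dimension and the least condition number at which some schedule diverges are

$$n=\exp\big(\Theta(1/\theta)\big),\qquad \kappa=\exp\big(\exp(\Theta(1/\theta))\big).$$

For Problem 1, $1/\theta=\sqrt{2k+1}$.

## V. Instability Results for TD(λ), Sarsa(λ), HDP and GDHP

For exploration, add independent $\mathcal N(0,\sigma^2I)$ noise to each action. Then $x_t$ is Gaussian with covariance $t\sigma^2I$, and its mean $\bar x_t$ lies on the noiseless trajectory. The expected actor update is unchanged.

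The function $E_t(x)=\mathbb E[R^\lambda_t\mid x_t=x]-\widetilde V(x,t)$ is quadratic, and its gradient at $\bar x_t$ is $G'_t-\widetilde G_t$. Gaussian integration by parts gives

$$\mathbb E\big[x_t(R^\lambda_t-\widetilde V_t)\big]=t\sigma^2(G'_t-\widetilde G_t)+\bar x_t\,\mathbb E[E_t(x_t)].\tag{7}$$

The expected update of $b_t$ is $\alpha\,\mathbb E[E_t(x_t)]$. This expectation is an affine function of the biases plus a homogeneous quadratic in $y$. The affine part is triangular with diagonal entries $-1$, so it vanishes at a unique bias vector $b^*$.

At the equilibrium $(y,b)=(0,b^*)$, the last term of eq. 7 has zero derivative. The Jacobian of the expected update is therefore block diagonal, and its $y$-block is eq. 1 with $\Omega_t=t\sigma^2$.

Take the features and the periodic schedule that Result 1 gives for these weights. By the doubling in Section IV-E, the Jacobian over one period has spectral radius at least 2. So the optimum is an unstable equilibrium of the expected TD(λ) update, for every λ.

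The same holds for Sarsa(λ) and HDP, by Section II-B. It also holds for GDHP, whose linearisation is that of VGL(0) with each $\Omega_t$ a positive combination of $t\sigma^2$ and the DHP weight. These are local statements about expected updates. We do not claim that the sampled weights of these algorithms become unbounded.

## VI. Conclusions

Convergence of value-iteration, of policy-iteration and of every fixed alternation does not guarantee that an actor-critic method converges under other schedules. This remains true with a critic that contains the optimal value function, with no bootstrapping, and with diminishing learning rates. Problem 2 shows that the guarantee of [5] for VGLΩ(1) does not extend to an arbitrarily lagging actor.

Weakly coupled learners are nevertheless hard to destabilise. The feature matrices must have a condition number that is doubly exponential in $1/\theta$, and below that level the schedule can be chosen freely. Our two bounds agree up to the constant multiplying $1/\theta$, which we have not tried to optimise.

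## Appendix

Here we prove Results 2 and 3. Both proofs concern the *averaging filter* that sends an input sequence $f$ to the output sequence $g$ given by

$$g_0=0,\qquad g_{i+1}=g_i+S_i(f_i-g_i).\tag{8}$$

### A. Convergence of Regular Schedules

Let $S_i=S$ be constant and symmetric, with $0\prec S\preceq I$. In each eigendirection, eq. 8 is convolution with a probability sequence. So $\|g\|_{\ell^2}\le\|f\|_{\ell^2}$ over any initial time range.

For simultaneous updates, $y$ is the filtered version of $Ty$ plus the square-summable sequence $(I-S)^iy_0$. Since $\|T\|<1$, the sequence $y$ is square-summable and tends to zero.

For alternating updates, consider one learner whose phases have length $m<\infty$. During phase $j$ its state obeys

$$x\leftarrow x+S(d_j+T_0x-x).$$

Here $T_0$ is its diagonal block of $T$, so $\|T_0\|\le1/2$, and $d_j$ is the fixed input from the other learner. The equilibrium $x_j^*=(I-T_0)^{-1}d_j$ has norm at most $2|d_j|$.

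From a zero start, the filter bound shows that the sequence of all iterates has $\ell^2$ norm at most $2\sqrt m\,\|d\|_{\ell^2}$. So the errors $x-x_j^*$, taken over all phases, have $\ell^2$ norm at most $4\sqrt m\,\|d\|_{\ell^2}$.

We next bound the error at the end of a phase. Let $e_0,\dots,e_m$ be the errors within one phase, and put $D_i=(i+1)e_{i+1}-ie_i$. Substitution shows that $D_i-e_{i+1}$ is the output of eq. 8 for the input $T_0D_i-e_{i+1}$. Hence $\sum_{i<m}|D_i|^2\le16\sum_{i=1}^m|e_i|^2$. Since $me_m=\sum_{i<m}D_i$, we get

$$|e_m|^2\le\frac{16}m\sum_{i=1}^m|e_i|^2 .$$

The end-of-phase states therefore have $\ell^2$ norm at most $(16+2)\|d\|_{\ell^2}$. A nonzero start adds a square-summable sequence, by the argument for simultaneous updates. The same bound holds for $m=\infty$, when the phase ends at $x_j^*$.

So over any number of cycles, the $\ell^2$ norm of each learner's end-of-phase states is at most $18\|T\|$ times that of the other learner, plus a constant. Since $18\|T\|\le72\theta<1$, both sequences are square-summable, and $y\to0$.

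In Problem 2 we have $T_0=0$. A whole phase is then one step of eq. 8, with $I-(I-S)^m$ in place of $S$. The factor 18 becomes 1, so $\theta<1$ suffices. This proves Result 2.

### B. Convergence of Arbitrary Schedules

We need a norm on sequences that is unaffected when a learner rests. We build it from Chanturiya's modulus of variation [15], and use a decomposition into step functions of the kind found in [16].

Fix a finite time horizon, and extend all sequences by zero to negative times. Taking suprema over times $s_1\le t_1\le s_2\le t_2\le\cdots$ up to the horizon, define

$$V_p(f)=\sup\Big(\sum_j|f_{t_j}-f_{s_j}|^p\Big)^{1/p},\qquad \omega_m(f)=\sup\frac1m\sum_{j=1}^m|f_{t_j}-f_{s_j}|,$$

$$\|f\|_*^2=\sum_{l\ge0}2^l\,\omega_{2^l}(f)^2 .$$

Each of these satisfies the triangle inequality, and

$$\omega_m(f)\le\min\Big\{\frac{V_1(f)}m,\ \frac{V_2(f)}{\sqrt m},\ 2\sup_i|f_i|\Big\}.\tag{9}$$

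In particular, $\|f\|_*\le\sqrt2\,V_1(f)$. Write $\mathcal Ff$ for the output of eq. 8 under the given schedule.

*One time scale.* Split the space orthogonally into the $J$ spectral bands of Section III-D. On one band, $S_i=\rho_iS$, where $\rho_i\in[0,1]$ and $S$ is a fixed symmetric matrix with spectrum in $[1/2,1]$.

Suppose first that every $\rho_i$ is 0 or 1, with updates at times $\tau_1<\tau_2<\cdots$. After $m$ updates the output is

$$\sum_{j=0}^{m-1}S(I-S)^jf_{\tau_{m-j}} .$$

As a function of time, the $j$th term is a fixed matrix of norm at most $2^{-j}$, applied to a nondecreasing time change of $f$. So on this band, $\mathcal F$ increases each of $V_1$, $V_2$ and the supremum norm by a factor of at most 2.

For general $\rho_i$, replace them by independent Bernoulli variables with means $\rho_i$. The expected output is the true output, so the same bounds hold by convexity.

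*Step functions.* Let $d$ have at most $L$ jumps, and let $\sup|d_i|\le A$. It has at most $L$ nonzero constant stretches. In any family of successive increments, each stretch supplies an endpoint to at most two nonzero increments. So for $p=1,2$, the component $d^{(b)}$ in band $b$ satisfies

$$V_p(d^{(b)})^p\le2^p\sum_{\text{stretches}}|d^{(b)}|^p .$$

Applying the one-band bounds and summing over the bands gives

$$V_2(\mathcal Fd)\le4A\sqrt L,\qquad V_1(\mathcal Fd)\le4AL\sqrt J,\qquad \sup|\mathcal Fd|\le2A\sqrt J .$$

By eq. 9,

$$\sqrt m\,\omega_m(\mathcal Fd)\le4A\sqrt L\,\min\Big\{1,\ \sqrt{JL/m},\ \sqrt{Jm/L}\Big\}.\tag{10}$$

*General inputs.* For $j\ge0$, define a step function $f^{[j]}$ as follows. It starts at zero, and jumps to the current value of $f$ whenever that value differs from the held one by more than $\omega_{2^j}(f)$. By the definition of ω, it has fewer than $2^j$ jumps. Thus $f^{[0]}=0$, and $f^{[j]}\to f$ uniformly by eq. 9.

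Therefore $f=\sum_{j\ge0}(f^{[j+1]}-f^{[j]})$. The $j$th term has at most $L_j=2^{j+2}$ jumps, and its size is at most $A_j=\omega_{2^j}(f)+\omega_{2^{j+1}}(f)$. These numbers satisfy $(\sum_jL_jA_j^2)^{1/2}\le4\|f\|_*$. By eq. 10,

$$2^{l/2}\omega_{2^l}(\mathcal Ff)\le4\sum_jA_j\sqrt{L_j}\,\min\big\{1,\ \sqrt J\,2^{-|l-j-2|/2}\big\}.$$

The right-hand side is a convolution, and

$$\sum_{m\in\mathbb Z}\min\{1,\sqrt J\,2^{-|m|/2}\}\le2\log_2J+8 .$$

Young's convolution inequality now gives

$$\|\mathcal Ff\|_*\le32\log_2(16J)\,\|f\|_* .\tag{11}$$

*Closing the loop.* A solution of eq. 1 satisfies $y=y^{\rm free}+\mathcal F(Ty)$, where $y^{\rm free}$ is the solution for $T=0$ with the same initial value. From time zero onwards, each eigencoordinate of $y^{\rm free}$ moves monotonically towards zero. So $\|y^{\rm free}\|_*$ is bounded independently of the horizon. Also $\|Ty\|_*\le4\theta\|y\|_*$. By eq. 11,

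$$\big(1-128\,\theta\log_2(16J)\big)\|y\|_*\le\|y^{\rm free}\|_* .$$

Under the hypothesis of Result 3, it follows that $\omega_{2^l}(y)\to0$ as $l\to\infty$, uniformly in the horizon. A sequence that is not Cauchy has infinitely many successive increments above some fixed size, which this rules out. So $y$ converges to a limit $y_\infty$.

Since $W$ and $P$ are invertible and both sequences of rates have infinite sum, convergence in eq. 1 forces $Ty_\infty=y_\infty$. As $\|T\|<1$, we get $y_\infty=0$. This proves Result 3.

The proof uses only that $T(0)=0$ and that $T$ has Lipschitz constant at most $4\theta$. Result 3 therefore also holds for nonlinear targets with these two properties.
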